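# Optimal Lower Bounds for Comparison Based Evolution Strategies in Terms of VC-dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fournier and Teytaud bounded the convergence rate of four types of comparison based evolution strategies in terms of the population sizes μ, λ and the VC-dimension $V$ of the level sets of the fitness functions. We strengthen all four bounds and prove that the new exponents are optimal, up to an absolute constant factor, for all μ, λ and $V\ge3$. For full ranking strategies, the term $4V\mu$ becomes $\mu\log(4V)$. For selection based elitist strategies, an amortized count of the runs removes the dependence on μ when $\mu\ge V$, which no bound on the branching factor can do.

**Keywords:** Evolution Strategies; Convergence Rate; VC-dimension; Elitism; Amortized Analysis.

## 1 Introduction

An evolution strategy (ES) generates λ points at each iteration and retains the μ best ones, either among these points alone, as in a $(\mu,\lambda)$-ES, or among these points and their parents, as in a $(\mu+\lambda)$-ES. A *selection based* strategy learns only which points are retained. A *full ranking* strategy also learns their order. In every case an iteration has finitely many outcomes, and Teytaud and Gelly [7] showed that their number, the branching factor, limits the convergence rate.

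Fournier and Teytaud [3] bounded the branching factor when the level sets of the fitness functions have VC-dimension $V$. In the non-elitist case, their main results say that an iteration yields at most $V\log\lambda$ bits of information on the optimum with selection, and at most $V(4\mu+\log\lambda)$ bits with full ranking. In the elitist case, λ is replaced with $\mu+\lambda$. They asked whether some fitness functions match these bounds [3, Section 6].

We show that in general none do, and we find the correct order in all four cases (Theorem 3). There are three main points.

- With full ranking and $\mu\ge V$, a non-elitist iteration yields at most $\mu\log(4V)+V\log(\lambda/4\mu)$ bits. The coefficient of μ is thus logarithmic in $V$ instead of linear.
- With elitist selection, the bound need not grow with μ beyond $\mu=V$. For example, a selection based $(\mu+1)$-ES gains at most $\log V+O(1)$ bits per iteration on average, although its branching factor can be $\mu+1$.
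- For all values of the parameters, some family of fitness functions and some strategy attain the new bound up to a constant factor. In a wide asymptotic range this factor tends to 1.

Let us relate this to earlier work. To our knowledge, the bounds of [3] were the best available under a VC-dimension hypothesis. Later lower bounds concern other settings. Doerr and Lengler [2] give counting bounds for $(\mu+\lambda)$ algorithms without such a hypothesis, and match them on OneMax for ranges of $(1+\lambda)$ and $(\mu+1)$ ranking algorithms. Lehre and Sudholt [5] treat parallel unary unbiased algorithms. Raz [6] and Cibulka and Kynčl [1] count permutations under a weaker VC-type condition, which allows superexponentially many of them from dimension 3 on.

We borrow three ingredients. The lower bound for non-elitist selection follows at once from a theorem of Frankl and Pach [4]. Our count of rankings uses the halving recursion of [3, Lemma 5], with a different base case and induction hypothesis. The idea of matching a counting bound with purpose-built fitness functions comes from [7]. The amortized argument, and the constructions that keep the VC-dimension bounded over a whole run, are new as far as we know.

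Sections 2 and 3 recall the model and the counting principle. Section 4 states the main theorem and proves the lower bounds. Section 5 gives the matching constructions and an example with convex functions. Section 6 lists what remains open.

**Notations.** Logarithms are in base 2, and $[[1,n]]=\{1,\dots,n\}$. We freely use the inequalities
$$(N/k)^k\le\binom Nk\le\sum_{i=0}^k\binom Ni\le(eN/k)^k\qquad(1\le k\le N).$$
A *ranking* is a linear order, with the best point first. The best point has rank 1. An *initial segment* is a set that contains, with each of its points, all better points.

## 2 Evolution strategies of type $(\mu,\lambda)$ and $(\mu+\lambda)$

We use the model of [3]. A strategy minimizes an unknown function $f$ from a family $\mathcal F$ of functions on a domain $D\subset\mathbb R^d$. Its initial state is a function of a random seed ω, and its initial list of parents $S_0$ is empty. Iteration $n\ge1$ has three steps.

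1. From its state, the strategy generates a list $O_n$ of λ points, the offspring. In the non-elitist case $E_n=O_n$. In the elitist case $E_n$ is $O_n$ followed by $S_{n-1}$.
2. The $\min(\mu,|E_n|)$ points of $E_n$ with the lowest values form the list $S_n$. The *outcome* $o_n$ is the list of their positions in $E_n$. Both lists are ordered by position for a selection based (SB) strategy, and by fitness for a full ranking (FR) strategy.
3. The strategy updates its state from $E_n$ and $o_n$, and proposes a point $x_n$.

The state space is unrestricted. As in the main theorems of [3], we assume that ties do not occur: in every run, the entries of each $E_n$ have distinct values. Ties are treated in Section 4.6.

Non-elitist strategies require $\mu\le\lambda$. We leave out the two cases in which only one outcome is possible, namely SB-$(\lambda,\lambda)$ and FR-$(1,1)$.

## 3 Number of paths and convergence rate

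Call $\mathcal F$ *admissible* if each $f\in\mathcal F$ is nonnegative and has a unique minimizer $f^*$, and if $\{f^*:f\in\mathcal F\}=D$. Fix a norm. Let $N(\varepsilon)$ be the largest number of points of $D$ at pairwise distances at least $2\varepsilon$. Let $n_\varepsilon$ be the least integer such that $\mathbb P[\|x_n-f^*\|<\varepsilon]\ge1/2$ for all $n\ge n_\varepsilon$ and all $f\in\mathcal F$. Following [3], for $2<N(\varepsilon)<\infty$ we put
$$\mathrm{CR}_\varepsilon=\exp\left(-\frac{\log N(\varepsilon)}{d\,n_\varepsilon}\right),\qquad\alpha(\varepsilon)=\left(1-\frac1{\log N(\varepsilon)}\right)^{-1}.$$

A *path* of length $n$ is a sequence of outcomes $(o_1,\dots,o_n)$. Together with the seed, it determines the first $n$ states and the lists $E_1,\dots,E_{n+1}$ and $S_1,\dots,S_n$. Let $L_n(\omega)$ be the number of paths obtained with seed ω as $f$ ranges over $\mathcal F$.

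**Theorem 1 (Teytaud and Gelly [7]; see [3, Theorem 1]).** *If $\mathcal F$ is admissible and $n_\varepsilon$ is finite, then $\mathbb E_\omega[L_{n_\varepsilon}(\omega)]\ge N(\varepsilon)/2$.*

Consequently, if $L_n(\omega)\le2^{Un}$ for all $n$ and ω, then
$$n_\varepsilon\ge\frac{\log N(\varepsilon)-1}{U}\qquad\text{and}\qquad\mathrm{CR}_\varepsilon\ge\exp\left(-\frac Ud\,\alpha(\varepsilon)\right).\tag{1}$$
The *branching factor* is the largest number of outcomes that $\mathcal F$ can produce on a single list. Its logarithm is a valid choice of $U$, but for elitist strategies we shall find smaller ones.

When $D$ is a cube, we have $\log N(\varepsilon)\sim d\log(1/\varepsilon)$, and we define the *speed* of a strategy as
$$\liminf_{\varepsilon\to0}\frac{\log N(\varepsilon)}{n_\varepsilon}.$$
Speed at least $R$ means that $\limsup_{\varepsilon\to0}\mathrm{CR}_\varepsilon\le\exp(-R/d)$. Equation 1 bounds the speed by $U$.

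## 4 Bounds on the convergence rate using VC-dimension

### 4.1 VC-dimension and uniform set systems

The *traces* of a set system on $X$ are the intersections of its members with $X$. The system *shatters* $X$ if all subsets of $X$ are traces. Its VC-dimension is the supremum of the sizes of the finite shattered sets.

**Lemma 2 (Frankl and Pach [4]).** *Let $V<\min(r,n-r)$. A system of $r$-element subsets of an $n$-element set with VC-dimension at most $V$ has at most $\binom nV$ members.*

### 4.2 The hypothesis on fitness functions and the main theorem

The *level sets* of $\mathcal F$ are the sets $\{x\in D:f(x)<r\}$ with $f\in\mathcal F$ and $r>0$. We call $\mathcal F$ a *$V$-family* if it is admissible and its level sets have VC-dimension at most $V$. Throughout, $V\ge3$.

Consider the rankings of an $n$-point set $X$ induced by those functions of a $V$-family that are injective on $X$. Their nonempty initial segments are traces of level sets. By Lemma 2 and the trivial bound $\binom nr$, the number of initial segments of size $r$ is at most
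$$\binom n{\min(V,r,n-r)}.\tag{2}$$
In particular, it is at most $(eN/k)^k$ whenever $N\ge n$, $1\le k\le N$ and $k\ge\min(V,r,n-r)$.

Put $v=\min(V,\mu,\lambda)$, and define $m$ and Φ by Figure 1. In every row, $\Phi\ge m\ge1$.

| Type | $m$ | $\Phi$ | Value of $U$ in [3] |
|---|---|---|---|
| SB-$(\mu,\lambda)$ | $\min(v,\lambda-\mu)$ | $m\log\frac\lambda m$ | $V\log\lambda$ |
| SB-$(\mu+\lambda)$ | $v$ | $m\log\frac{\lambda+\min(V,\mu)}m$ | $V\log(\mu+\lambda)$ |
| FR-$(\mu,\lambda)$ | $\mu$ | $m\log v+v\log\frac\lambda m$ | $V(4\mu+\log\lambda)$ |
| FR-$(\mu+\lambda)$ | $\min(\mu,\lambda)$ | $m\log\frac{2v\mu}m+v\log\frac\lambda m$ | $V(4\mu+\log(\mu+\lambda))$ |

*Figure 1: The main term Φ of the optimal exponent and the scale $m$ of the error terms.*

**Theorem 3 (Optimal bounds).** *Fix one of the four types and the integers $V\ge3$, μ and λ.*

*(a) Equation 1 holds for every strategy of this type and every $V$-family, with*
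$$U=\begin{cases}\Phi+m\log(\Phi/m)+10m&\text{for SB-}(\mu+\lambda),\\ \Phi+3m&\text{for the other three types.}\end{cases}$$

*(b) For every $d\ge1$, there are a $V$-family on $[0,1]^d$ and a strategy of this type, never meeting a tie, whose speed is at least*
$$\max\left\{\left(1-\frac2V\right)\Phi-6m,\ \frac m3\right\}.$$

*Hence the supremum $R$ of the speeds of such strategies on $V$-families on $[0,1]^d$ satisfies $\Phi/57\le R\le11\Phi$. Moreover, $R=(1+o(1))\Phi$ when $V$ and $\Phi/m$ both tend to infinity.*

The last two assertions follow from (a) and (b). For the constants, note that $x+\log x+10\le11x$ for $x\ge1$, and that $\Phi/3\le R+6m\le19R$. Part (a) is proved in Propositions 4, 6, 7 and 10, where $\mathcal F$ is a $V$-family. Part (b) is proved in Section 5.

### 4.3 Selection based non-elitist strategies

**Proposition 4.** *For an SB-$(\mu,\lambda)$-ES, Equation 1 holds with $U=\Phi+m\log e$.*

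**Proof:** An outcome is an initial segment of size μ among λ known points. By Equation 2, there are at most $\binom\lambda m\le(e\lambda/m)^m$ of them. □

### 4.4 Full ranking non-elitist strategies

Let $\gamma(n)$ be the largest number of rankings that $\mathcal F$ induces on $n$ points. The estimate in [3, Lemma 5] is $\gamma(n)\le2^{4Vn}$.

**Lemma 5.** *For $n\ge V$,*
$$\gamma(n)\le G(n):=\frac{V!\,(4V)^n}{(4n)^V}.$$
*In particular, $\gamma(n)\le(4V)^n$ for all $n$.*

**Proof:** We first show that $n!\le G(n)$ for $V\le n\le2V$. Equality holds at $n=V$, and $G(n+1)/G(n)=4V\,(n/(n+1))^V$. It therefore suffices to prove
$$\frac{(n+1)^{V+1}}{n^V}\le4V\qquad\text{for }V\le n\le2V-1.$$
The left side has logarithmic derivative $(n-V)/(n(n+1))\ge0$. At $n=2V-1$ it equals $2V(1-\frac1{2V})^{-V}$, which is at most $4V$ by Bernoulli's inequality.

For $n>2V$ we use induction. Let $a=\lfloor n/2\rfloor\ge V$ and $b=n-a$. A ranking is determined by its initial segment of size $a$ and by the rankings of the two parts. By Equation 2,
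$$\gamma(n)\le\binom nVG(a)G(b)=V!\binom nV\cdot\frac{V!\,(4V)^n}{(16ab)^V}.$$
By the inequality of arithmetic and geometric means, and since $4ab\ge n^2-1$,
$$V!\binom nV\le\left(n-\frac{V-1}2\right)^V\le\left(n-\frac1n\right)^V\le\left(\frac{4ab}n\right)^V.$$
Hence $\gamma(n)\le G(n)$. The last claim follows, using $n!\le V^n$ when $n<V$. □

**Proposition 6.** *An iteration of an FR-$(\mu,\lambda)$-ES has at most $(4v)^\mu(\lambda/4\mu)^v$ outcomes. Hence Equation 1 holds with $U=\Phi+2m$.*

**Proof:** If $\mu<V$, then $v=\mu$, and the claim is the trivial bound $\lambda^\mu$.

If $\mu\ge V$, Equation 2 bounds the number of selected sets by $\lambda^j/j!$ for some $j\le V$. This is at most $\lambda^V/V!$, because $V\le\lambda$. Multiplying by $G(\mu)$ gives the claim. □

By Lemma 5 and Equation 1, a non-elitist strategy needs at least $(\log N(\varepsilon)-1)/\log(4V)$ fitness evaluations, whatever μ and λ are. The estimate of [3] gives the denominator $4V$. For ellipsoids as level sets, where $V=O(d^2)$, the denominator drops from $O(d^2)$ to $O(\log d)$.

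### 4.5 Elitist strategies

With full ranking, the order of the parents is already known and need not be counted again.

**Proposition 7.** *For an FR-$(\mu+\lambda)$-ES, Equation 1 holds with $U=\Phi+3m$.*

**Proof:** Fix the seed and $o_1,\dots,o_{n-1}$. The list $S_{n-1}$ is known and sorted by fitness. So $o_n$ is determined by the ordered list of the $m$ best offspring and by the set of ranks that offspring occupy in $S_n$.

By Proposition 6 with $m$ in place of μ, the ordered list takes at most $(4v)^m(\lambda/m)^v$ values. The set of ranks is a subset of $[[1,\mu]]$ of size at most $m$, so it takes at most $(e\mu/m)^m$ values. The logarithm of the product is $\Phi+m\log(2e)\le\Phi+3m$. □

With selection only, the order of the parents is unknown, and a single iteration can have many outcomes. For instance, take $\mu+1$ points on a circle and sphere functions in the plane, so that $V=3$. Each point can be the worst, and the branching factor of an SB-$(\mu+1)$-ES is $\mu+1$.

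We show that such branching cannot be sustained. The idea is to record in advance, at all dyadic time scales, which parents are too good to be discarded soon. For an integer $s\ge0$, let
$$A_i(s)=\{x\in S_i:\text{the rank of }x\text{ in }S_i\text{ is at most }\mu-s\}.$$

**Lemma 8.** *In a run of an elitist strategy, let $i\le i'$ and $s\ge(i'-i)\lambda$. Then*
$$A_i(s)\subseteq A_{i'}\big(s-(i'-i)\lambda\big)\qquad\text{and}\qquad|S_{i'}\setminus A_i(s)|\le s.$$

**Proof:** An iteration increases the rank of a parent by at most λ, and a point is retained as long as its rank is at most μ. This gives the inclusion.

If $|A_i(s)|\ge\mu-s$, the inequality follows from the inclusion and from $|S_{i'}|\le\mu$. Otherwise $A_i(s)=S_i$. The difference then consists of points generated at iterations $i+1,\dots,i'$, and there are at most $s$ of these. □

**Lemma 9.** *Let $h$ be a positive integer with $t:=h\lambda\ge V$, and let $w=\min(V,\lambda)$. For an SB-$(\mu+\lambda)$-ES and all $n$ and ω,*
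$$\log L_n(\omega)\le n\left(w\log\frac{e(t+\lambda)}w+\frac{2V}h\log\frac{4et}V\right).\tag{3}$$

**Proof:** Fix ω. To each $f$ we associate a *record*, obtained by inserting additional entries into its path. Whenever $i$ is a positive multiple of $h$, write $i=2^Jhq$ with $q$ odd. Just after $o_i$, insert the entries
$$A_i(2^Jt),\ A_i(2^{J-1}t),\ \dots,\ A_i(t),$$
in this order. The sets $A_0(s)$ are empty and need no entry. There are at least as many records as paths. We bound the number of values of each entry, given all earlier entries.

*An entry $A_i(2^jt)$.* Put
$$C=\begin{cases}A_i(2^{j+1}t)&\text{if }j<J,\\ A_{i-2^Jh}(2^{J+1}t)&\text{if }j=J.\end{cases}$$
The set $C$ is known. In the second case this is because $i-2^Jh$ is a multiple of $2^{J+1}h$. By Lemma 8, $C\subseteq A_i(2^jt)$, and the known set $S_i\setminus C$ has at most $2^{j+1}t$ points. The entry is the union of $C$ and an initial segment of $S_i\setminus C$ of known size. By Equation 2, it takes at most $(e2^{j+1}t/V)^V$ values.

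*An entry $o_i$.* Let $i_0\ge0$ be the largest multiple of $h$ smaller than $i$. The set $C=A_{i_0}(t)$ is known. Since $(i-i_0)\lambda\le t$, Lemma 8 gives $C\subseteq S_i$ and $|S_{i-1}\setminus C|\le t$. So the known set $E_i\setminus C$ has at most $t+\lambda$ points. The outcome is determined by $S_i\setminus C$, which is an initial segment of $E_i\setminus C$ of known size and omits at most λ points. By Equation 2, it takes at most $(e(t+\lambda)/w)^w$ values.

The $n$ outcomes account for the first term in Equation 3. For each $j\ge0$, there are at most $n/(2^jh)$ entries $A_i(2^jt)$ with $i\le n$. These entries contribute at most
$$\sum_{j\ge0}\frac{nV}{2^jh}\left(\log\frac{et}V+j+1\right)=\frac{2nV}h\log\frac{4et}V$$
to the logarithm of the number of records. □

**Proposition 10.** *For an SB-$(\mu+\lambda)$-ES, Equation 1 holds with $U=\Phi+m\log(\Phi/m)+10m$. If $\min(\mu,\lambda)\le V$, it holds with $U=\Phi+9m$.*

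**Proof:** If $\mu\le V$, then $m=\min(\mu,\lambda)$, and an iteration has at most $\binom{\mu+\lambda}m\le2^\Phi e^m$ outcomes.

Now assume $\mu>V$. Then $m=w$ and $\Phi=m\log((\lambda+V)/m)$. We apply Lemma 9, using the fact that $x\mapsto\log(4ex)/x$ decreases for $x\ge1$.

If $\lambda\le V$, take $h=\lceil V/\lambda\rceil$. Since $h+1\le\frac32(\lambda+V)/\lambda$, the first term in the bracket of Equation 3 is at most $\Phi+\lambda\log(3e/2)$. With $x=t/V\ge1$, the second term equals $2\lambda\log(4ex)/x\le2\lambda\log(4e)$. The sum is at most $\Phi+9m$.

If $\lambda>V$, put $y=\Phi/m=\log(1+\lambda/V)>1$ and take $h=\lceil y\rceil\ge2$. Since $h+1\le3y$, the first term is at most $\Phi+V\log y+V\log(3e)$. The second term is
$$\frac{2V}h\left(\log\frac\lambda V+\log(4eh)\right)\le2V+V\log(8e).$$
The sum is at most $\Phi+m\log y+10m$. □

### 4.6 Points with equal fitness values

Suppose that ties may occur and are broken by position in $E_n$, as with the lexicographic rule of [3, Section 4.6]. Then Theorem 3(a) holds with $V$ replaced by $12V$.

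To see this, treat the entries of a list as distinct objects. The proofs above use only two properties of their rankings. The first is that two retained entries keep their relative order, which is still true. The second is that the initial segments of a known list have bounded VC-dimension.

An initial segment now has the form $A\cup(B\cap P)$, where $A$ and $B$ are traces of level sets or are empty, and $P$ is a prefix of the list. By the shatter function lemma [3, Lemma 2], level sets have at most $\sum_{i\le V}\binom ni$ traces on $n$ entries. For $n=12V$, this sum plus one is at most $33^V$. So there are at most $33^{2V}(12V+1)$ initial segments on $12V$ entries. For $V\ge3$ this is less than $2^{12V}$, so these entries are not shattered.

## 5 Fitness functions matching the bounds

We now prove Theorem 3(b). The fitness functions will spell out the digits of their optimum through the outcomes. The difficulty is to do so for infinitely many iterations while keeping the VC-dimension at most $V$.

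### 5.1 Encoding the optimum

Let $D=[0,1]^d$ and $K\ge2$. Partition $D$ into $K$ equal slabs along the first coordinate, partition each slab along the second coordinate, and continue cyclically. Each $\theta\in D$ receives a sequence of digits $a(\theta)\in[[1,K]]^{\mathbb N}$. The *cell* of a finite word is the set of points whose digits begin with that word.

A cell of depth $n$ has sides at most $K^{-\lfloor n/d\rfloor}$. Suppose that, for some constant $c$ and with probability at least $1/2$, a strategy knows the first $n-c$ digits of the optimum after $n$ iterations. By proposing the center of the corresponding cell, it achieves $n_\varepsilon\le d\log(1/\varepsilon)/\log K+O(1)$. Its speed is then at least $\log K$.

Call a set system *$w$-narrow* if every nonempty finite set $X$ has a nonempty subset $B$ such that
$$|B|+|S\cap X|\le w\quad\text{for every member }S\text{ disjoint from }B.$$
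Such a system has VC-dimension at most $w$, because $X\setminus B$ is a trace whenever $X$ is shattered. A family of rankings is $w$-narrow if the system of its initial segments is.

**Lemma 11.** *The following families of rankings are narrow as indicated.*

1. *The rankings obtained from a fixed ranking by moving at most $k$ points to the front, in any order, form a $(k+1)$-narrow family. So does any family in which every initial segment is the union of an initial segment of a fixed ranking and at most $k$ points.*
2. *The rankings obtained from a fixed ranking by moving at most $k$ points to the back form a $(k+1)$-narrow family.*
3. *The shuffles of $s$ fixed disjoint chains form an $s$-narrow family.*
4. *Suppose the ground set is divided into layers, and all rankings list the layers one after another in the same order. If the restrictions to each layer form a $w$-narrow family, then the whole family is $w$-narrow.*

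**Proof:** (1) Let $B$ consist of the first point of $X$ in the fixed ranking. An initial segment avoiding $B$ contains at most $k$ points of $X$.

(2) Let $B$ consist of the first $\min(k+1,|X|)$ points of $X$ in the fixed ranking. Each initial segment is an initial segment of the fixed ranking with at most $k$ points removed. If it avoids $B$, it avoids $X$.

(3) Let $B$ contain the first point of $X$ in each chain that meets $X$. An initial segment avoiding $B$ avoids $X$.

(4) Take the first layer that meets $X$, and choose $B$ for the part of $X$ in that layer. An initial segment avoiding $B$ avoids all later layers. □

We also need to count shuffles. Split $n$ points as evenly as possible into $s$ chains, some of which may be empty. The number $M(n,s)$ of shuffles is the largest of $\binom{n+s-1}n$ multinomial coefficients whose sum is $s^n$. Hence
$$M(n,s)\ge s^n\,2^{-(n+s-1)}.\tag{4}$$

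To *scan* a sequence $P=\{p_1,p_2,\dots\}$ means to generate its $n$-th block of λ points at iteration $n$.

**Lemma 12.** *Fix a type of strategy. Suppose that each $a\in[[1,K]]^{\mathbb N}$ is assigned a ranking of $P$, and that these rankings form a $(V-1)$-narrow family. Suppose also that, for some constant $c$, the first $n$ outcomes of the scan determine $a_1,\dots,a_{n-c}$. Then some strategy of this type has speed at least $\log K$ on some $V$-family on $D$, and never meets a tie.*

**Proof:** Since $P$ is countable, the ranking assigned to $a$ is induced by an injection $g_a:P\to(0,1)$. Place two disjoint copies $P'$ and $P''$ of $P$ in $D$. For $\theta\in D$, let $h_\theta$ equal $g_{a(\theta)}$ on $P'$, equal $1+g_{a(\theta)}$ on $P''$, and equal 2 elsewhere. The level sets of the functions $h_\theta$ are $(V-1)$-narrow by Lemma 11(4), with the remaining points of $D$ forming a third layer in a fixed order.

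Define $f_\theta(\theta)=0$, and $f_\theta=h_\theta$ at all other points. This adds at most one point to each level set, so the level sets of the functions $f_\theta$ are $V$-narrow. Thus $\{f_\theta:\theta\in D\}$ is a $V$-family.

The strategy chooses one of the two copies by a fair coin and scans it. Each $f_\theta$ is injective on both copies, so no tie occurs. With probability at least $1/2$, the chosen copy does not contain θ, and the digits are then read correctly. On outcomes that cannot be decoded, the strategy proposes an arbitrary point. □

### 5.2 Non-elitist strategies

**Proposition 13.** *Theorem 3(b) holds for SB-$(\mu,\lambda)$ and for FR-$(\mu,\lambda)$.*

**Proof:** It suffices to find a $(V-1)$-narrow family of $K$ rankings of λ points with distinct outcomes, where $\log K$ is at least the required speed. Indeed, we can then rank the $n$-th block of $P$ according to $a_n$ and make each block better than all earlier blocks. Lemmas 11(4) and 12 apply.

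*Selection.* Let $k=\min(V-2,\mu,\lambda-\mu)$, so that $m/3\le(1-2/V)m\le k\le m$. Start from a fixed ranking.

- If $\mu\le\lambda/2$, let the first $\mu-k$ points form one layer and the others a second layer. Move any $k$-subset of the second layer to the front of that layer.
- If $\mu>\lambda/2$, let the first $\mu+k$ points form one layer and the others a second layer. Move any $k$-subset of the first layer to the back of that layer.

Both families are $(V-1)$-narrow, and different subsets give different outcomes. Therefore
$$K=\binom{\max(\mu,\lambda-\mu)+k}k\ge\left(1+\frac\lambda{2m}\right)^k.$$
This gives $\log K\ge(1-2/V)\Phi-m$. Since $\lambda\ge2m$, it also gives $\log K\ge k\ge m/3$.

*Full ranking.* Let $k=\min(V-2,\mu)$ and $s=V-1$. The first layer has $\mu-k$ points, ranked by any shuffle of $s$ balanced chains. The second layer has $\lambda-\mu+k$ points, and any ordered $k$-tuple of them is moved to its front. This family is $(V-1)$-narrow, and it has
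$$K=M(\mu-k,s)\;k!\binom{\lambda-\mu+k}k$$
members, all with distinct outcomes.

If $\mu\le V-2$, then $\Phi=\mu\log\lambda$ and $K=\mu!\binom\lambda\mu\ge(\lambda/e)^\mu$. Otherwise $k=s-1$, and
$$M(\mu-k,s)\ge s^{\mu-k}2^{-\mu},\qquad k!\ge(s/e)^k,\qquad\binom{\lambda-\mu+k}k\ge(\lambda/\mu)^k.$$
Since $s\ge2v/3$, we get $K\ge(v/3e)^\mu(\lambda/\mu)^k$, where $k\ge(1-2/V)v$. In both cases,
$$\log K\ge(1-2/V)\Phi-4m.\tag{5}$$

It remains to reach speed $m/3$. If $\mu=1$, the family above has $K=\lambda\ge2$ members. If $\mu\ge2$, take a fixed ranking and allow each of its first $\lfloor\mu/2\rfloor$ disjoint consecutive pairs to be swapped. This family is 2-narrow and has $\log K=\lfloor\mu/2\rfloor\ge m/3$. We use the larger of the two families. □

### 5.3 Elitist strategies

**Proposition 14.** *Let $k=\min(V-2,\mu)$. Some SB-$(\mu+\lambda)$-ES has speed at least $\log\binom{\lambda+k}k$ on some $V$-family, without ties. Hence Theorem 3(b) holds for this type.*

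**Proof:** We apply Lemma 12 with $K=\binom{\lambda+k}k$ and $c=\lceil\mu/\lambda\rceil$. The points $p_1,\dots,p_{\mu-k}$ form the best layer, in a fixed order. We call the other points *free*.

Given $a$, assign a deletion time to each free point as follows. At time $c$, delete $p_{\mu+1},\dots,p_{c\lambda}$, so that $k$ free parents remain. At time $c+n$, the digit $a_n$ specifies which λ points are deleted among the $k$ free parents and the λ offspring. At most $k$ free points are never deleted, and they receive deletion time ∞.

Rank the free points by decreasing deletion time, and points with the same deletion time by decreasing index. With this ranking the scan discards exactly the prescribed points, so it reads $a_n$ at iteration $c+n$.

We check the second condition of Lemma 11(1) on the free layer, taking decreasing index as the fixed ranking. Let $I$ be an initial segment. If all its points have infinite deletion time, then $|I|\le k$. Otherwise $I$ has a worst point $p_j$, deleted at some finite time $n$.

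- If $p_j$ was generated before iteration $n$, then $I$ consists of all points generated at iteration $n$ or later, together with some of the $k$ free parents in $E_n$.
- If $p_j$ was generated at iteration $n$, then $I$ consists of all points of index at least $j$, together with some of the $k$ free points of $S_n$.

So the family is $(k+1)$-narrow, and Lemma 12 applies.

Finally, put $w=\min(V,\mu)$. The terms of $\log K=\sum_{i=1}^k\log(1+\lambda/i)$ decrease with $i$. Therefore
$$\log K\ge\frac kw\log\binom{\lambda+w}w\ge\left(1-\frac2V\right)\Phi\ge\frac m3.\qquad\square$$

In the last case, the offspring must be inserted at arbitrary ranks among the parents. For this, the generated points will depend on the earlier outcomes.

**Proposition 15.** *Theorem 3(b) holds for FR-$(\mu+\lambda)$.*

**Proof:** If $\lambda\ge2$, use the full ranking constructions of Proposition 13 with $m$ in place of μ. Each block is better than all earlier ones, so the elitist outcome begins with the non-elitist outcome. This gives speed $m/3$. If $\mu\le\lambda$, Equation 5 also gives speed $(1-2/V)\Phi-5m$, since the elitist Φ exceeds the non-elitist one by $m$.

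If $\lambda=1$, a full ranking strategy can imitate the strategy of Proposition 14 and reach speed $1=m$. This settles the case $\mu=\lambda=1$.

It now suffices to reach speed $\Phi-6m$ when $\mu>\lambda$. In this case $m=\lambda$ and $\Phi=\lambda\log(2v\mu/\lambda)$.

*The digits.* Split $[[1,\lambda]]$ into $s=\min(V-2,\lambda)\ge v/3$ balanced chains. A *move* consists of a shuffle of these chains and a set of λ ranks in $\{2,\dots,\mu\}$. By Equation 4, the number of moves is
$$K=M(\lambda,s)\binom{\mu-1}\lambda\ge\left(\frac s4\right)^\lambda\left(\frac\mu{2\lambda}\right)^\lambda\ge2^{\Phi-6m}.$$
If $K=1$ there is nothing to prove. Otherwise, identify the $K$ digits with the moves.

*The functions.* Let $c=\lceil\mu/\lambda\rceil$. Choose a list $Z=(z_1,\dots,z_{c\lambda})$ of points of $D$. For every finite word $u$, including the empty word, choose a list $P_u$ of λ points *inside the cell of $u$*. Take all these points distinct, and call them *probes*.

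For $\theta\in D$ with digits $a$, let $P(\theta)$ be the union of $Z$ and the lists $P_u$ for all prefixes $u$ of $a$. By our choice of the probes, if θ is a probe then $\theta\in P(\theta)$.

We rank $P(\theta)$ in stages, starting with $Z$ in its listed order. At stage $n\ge1$, insert the points of $P_{a_1\cdots a_{n-1}}$ so that they have the relative order and the ranks prescribed by $a_n$. The earlier points keep their relative order. The union of these rankings is a ranking $\prec_\theta$ of $P(\theta)$ with first point $z_1$.

Represent $\prec_\theta$ by values in $(0,1)$, give the value 1 to all points outside $P(\theta)$, and finally reset the value at θ to 0. The resulting functions $f_\theta$ form an admissible family.

*The strategy.* Generate $Z$ during the first $c$ iterations. At iteration $c+n$, generate $P_{a_1\cdots a_{n-1}}$. As long as $z_1$ is ranked first, the outcome shows the move $a_n$, and the strategy proposes the center of the cell found so far.

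A point can beat $z_1$ only if it is θ. From the first iteration after the $c$-th at which $z_1$ is not ranked first, the strategy proposes the best point, and it generates the same λ discarded points forever after. Only points of $P(\theta)$ are ever generated, so no tie occurs. The speed is at least $\log K$.

*The VC-dimension.* Every level set other than $D$ has the form $\{\theta\}\cup I$, where $I$ is an initial segment of $\prec_\theta$. Let $X$ be a finite shattered set with $|X|\ge3$.

If $x$ is not a probe, the level sets containing $x$ are $D$ and level sets of $f_x$, so they are nested. But each point of $X$ lies in two incomparable traces. Hence $X$ consists of probes.

If neither of the words $u,u'$ is a prefix of the other, then $D$ is the only level set meeting both $P_u$ and $P_{u'}$. Since every pair in $X$ is a trace, the words whose lists meet $X$ are all prefixes of a longest one, $u$. If $X\subseteq Z$, let $u$ be the empty word.

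Put $X_0=X\setminus P_u$, and let $X_1,\dots,X_s$ be the parts of $X$ in the $s$ chains of $P_u$. On each $X_i$, the ranking $\prec_\theta$ is the same for all θ in the cell of $u$. Let $B$ contain the first point of each $X_i$ that has at least two points. If $B$ is empty, then $|X|\le s+1$.

Otherwise, consider a level set $\{\theta\}\cup I$ whose trace on $X$ is $X\setminus B$. Either $u$ is empty or $X\setminus B$ meets $P_u$. In both cases θ lies in the cell of $u$. Since $I$ avoids $B$, it avoids every $X_i$ with at least two points. In these parts, the only point that can lie in $X\setminus B$ is therefore θ. Thus
$$\sum_{i=0}^s\max(|X_i|-1,0)\le1,$$
and $|X|\le s+2\le V$. □

This completes the proof of Theorem 3.

### 5.4 A linear speed-up on convex functions

The functions above are discontinuous, but the term $\mu\log V$ already appears for convex functions. In the next example the optima fill a subcube of the domain. As noted in [3, Section 3], Theorem 1 remains valid in this situation if $N(\varepsilon)$ is computed on the set of optima.

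**Proposition 16.** *There is a family of convex functions on $[-1,1]^d$ whose level sets are axis-parallel boxes and whose unique minimizers fill $[-\frac14,\frac14]^d$, with the following property. For every multiple λ of $2d$, some FR-$(\lambda,\lambda)$-ES has speed at least $\frac\lambda{2d}\log((2d)!)\ge\lambda\log(2d/e)$ on this family.*

**Proof:** Let $u_1,\dots,u_{2d}$ be the coordinate unit vectors and their opposites, and let $t_j=\frac12+2^{-j}$ for $j\ge1$. Choose smooth functions $b_j\ge0$ with disjoint compact supports in $(\frac12,\infty)$, such that $b_j(t_j)>0$ and $|b_j|,|b_j'|,|b_j''|\le2^{-j}/(4d)$.

For $\theta\in[-\frac14,\frac14]^d$, regard its digits in base $K=(2d)!$ as permutations $\pi_1,\pi_2,\dots$ of $[[1,2d]]$. Define
$$g_i(t)=\max(t,0)^2-\frac1{16}+\sum_{j\ge1}\pi_j(i)\,b_j(t),\qquad f_\theta(x)=\max\left\{\frac{\|x-\theta\|_\infty}8,\ \max_ig_i(\langle u_i,x\rangle)\right\}.$$
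Each $g_i$ is convex and nondecreasing, and is nonpositive for $t\le\frac14$. Hence $f_\theta$ is convex, its level sets are boxes, and its unique minimizer is θ.

At the point $t_ju_i$, the first term of the maximum is at most $5/32$, while $g_i(t_j)\ge3/16$. Therefore
$$f_\theta(t_ju_i)=t_j^2-\tfrac1{16}+\pi_j(i)\,b_j(t_j).$$
These values are all distinct, because $t_j^2-t_{j+1}^2>2^{-j-1}>2d\,b_{j+1}(t_{j+1})$. The ranking of the $2d$ points $t_ju_i$ reveals $\pi_j$. So the strategy can read $\lambda/2d$ digits per iteration. □

Boxes have VC-dimension $2d$, so for $d\ge2$, Lemma 5 bounds the speed on this family by $\lambda\log(8d)$. The two estimates differ by less than 4 bits per evaluation. The bound of [3, Theorem 6] allows more than $8d$ bits per evaluation here.

## 6 Final remarks

Theorem 3 quantifies how much full ranking can gain over selection on families of bounded VC-dimension. Fix $V$. For non-elitist strategies with $\mu=\lambda/2$, the best speed is $\Theta(\lambda)$ with full ranking and $\Theta(\log\lambda)$ with selection. For elitist strategies with $\lambda=1$, it is $\Theta(\log\mu)$ with full ranking and $\Theta(1)$ with selection. In particular, an SB-$(\mu+\lambda)$-ES cannot improve the order of the best speed by keeping more than $V$ parents.

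The optimality proved here concerns bounds that depend only on $V$, μ and λ. Particular families can be much slower to optimize. For the sphere function, the speed-up is at most logarithmic in λ even with full ranking [3, Proposition 8]. Proposition 16 shows that convexity and simple level sets do not suffice for that conclusion.

Two finer questions remain open. For fixed $V$ and fixed $\mu\ge V$, our results place the coefficient of $\log\lambda$ in the optimal speed between $V-2$ and $V$, without determining it. We also do not know whether the lower order term $m\log(\Phi/m)$ in Proposition 10 can be replaced with $O(m)$ when both μ and λ exceed $V$.
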